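# Near-Optimal Differentially Private Data Compression via Audited Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models make it possible to compress high-dimensional data with a per-pixel differential privacy (DP) guarantee that holds whatever the denoising network computes. The existing method releases noisy pixels, so a privacy budget of $\epsilon$ buys a signal-to-noise ratio (SNR) of only order $\epsilon^2$. It has not been known how far this is from optimal, or whether an untrusted network allows anything better.

We show that an SNR of order $\epsilon$ is attainable and cannot be improved. Our method, *audited resampling*, adds Gaussian noise, denoises it at the encoder, and privately tests the stability of the network. It runs in polynomial time and is $(\epsilon,\delta)$-DP for every network. Given an accurate denoiser for any binary source, it yields a compressor whose privacy parameter, rate and distortion match those of any pure DP code up to universal constant factors and small additive terms. Conversely, any black-box method that improves on the linear relation between privacy and SNR needs superpolynomially many network calls.

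## 1. Introduction

Releasing an image privately involves three costs: the bits we send, the information we leak, and the distortion we introduce. Flamich, Güner, Liu and Gündüz (2026) proposed DP-DiPP to control all three at scale. It starts from the diffusion codec DiffC (Theis et al., 2022), replaces the Gaussian denoising steps by Laplace steps, and encodes them with the Poisson private representation (Liu et al., 2024). Its certificate does not depend on the network being correct. This is essential, since nobody can verify a large network on all inputs.

That certificate comes entirely from the added noise, and reaching SNR $s$ costs a privacy budget of at least order $\sqrt s$. The loss matters most when the per-pixel budget $\epsilon$ is small, which is the regime where group privacy protects whole patches of $1/\epsilon$ pixels. Moreover, the rate and utility of DP-DiPP have been evaluated only empirically.

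Our starting point is that denoising also provides privacy. Suppose the encoder adds Gaussian noise at SNR $s$, keeps the noisy image secret, and runs the exact reverse process. The result is $s$-DP, a quadratic improvement. It also follows the source distribution, so an ordinary non-private codec can compress it.

However, this argument trusts the denoiser at every input. A network could instead copy information about the noisy pixels into its output. The general tools for making an untrusted program private examine all inputs within Hamming distance about $\ln(1/\delta)/\epsilon$ of the data, and their exponential cost is unavoidable in general (Linder et al., 2025). Our main technical observation is that the Gaussian noise already present in a diffusion model turns this search into a convex program.

Our contributions are as follows:

- In Section 3, we give a polynomial-time audit that turns the measured stability of any sampler into a worst-case privacy guarantee. Audited resampling at SNR $s$ is $(4s,\delta)$-DP for every denoiser, and denoisers with small mean squared excess error pass the audit.
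- In Section 4, we prove our main result. Suppose that some pure $\epsilon$-DP code, of any complexity, attains rate $R$ and distortion $D$ on a binary source. Given an accurate denoiser, our polynomial-time $(128\epsilon,\delta)$-DP code attains rate $4R+O(\ln(d/\epsilon\delta))$ and distortion $12D+\delta$. We also show that pixelwise mechanisms, including the one DP-DiPP simulates, are limited to SNR $O(\epsilon^2)$ on every binary source.
- In Section 5, we show that, with inverse-polynomial $\delta$, no black-box method with polynomially many calls can exploit SNR $s$ at privacy $o(s)$.

### 1.1 Notation

Codelengths and information quantities are in nats. We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the standard basis vectors, $D_{\rm KL}$ for relative entropy and $D_{\rm TV}$ for total variation distance. Throughout, $W\sim\mathcal N(0,I)$. Algorithms use exact real arithmetic, and a network call has unit cost.

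## 2. Background

### 2.1 Private Stochastic Codes

Images are points of $\mathcal X=\{0,1/q,\dots,1\}^d$, and they are *binary* if $q=1$. Two images are neighbours if they differ in one coordinate. A mechanism $M$ is $(\epsilon,\delta)$-DP if
$$\mathbb P[M(x)\in S]\le e^\epsilon\,\mathbb P[M(x')\in S]+\delta$$
for all neighbours $x,x'$ and events $S$. When $\delta=0$, it is pure $\epsilon$-DP.

A stochastic code consists of common randomness $Z$, a randomized prefix-free encoder, and a decoder. It is private if $x\mapsto(Z,\mathrm{enc}(x,Z))$ is private. For a source $X\sim P$, its rate is the expected codelength and its distortion is $\mathbb E\|X-\hat X\|^2$, where $\hat X\in\mathbb R^d$ is the reconstruction. For binary $X$ and $\hat X$, the distortion counts wrong pixels.

Mir (2012) and Wang, Ying and Zhang (2016) relate private mechanisms to rate-distortion theory. Boedihardjo et al. (2024) characterize the optimal worst-case distortion under metric privacy by packing numbers. These results do not provide efficient algorithms for a source known only through a network.

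### 2.2 Diffusion Models

We index the diffusion by its SNR. Let $Y_t=tX+B_t$, where $B$ is a Brownian motion independent of $X\sim P$. The posterior given $Y_t=y$ is
$$P(x\mid y,t)\propto P(x)\exp\big(\langle y,x\rangle-t\|x\|^2/2\big).\tag{1}$$
Its mean is $m(y,t)$, and $\mathrm{mmse}(t)=\mathbb E\|X-m(Y_t,t)\|^2$. This function is nonincreasing and at most $d/4$. The I-MMSE identity (Guo et al., 2005) states that
$$I(X;Y_t)=\frac12\int_0^t\mathrm{mmse}(v)\,dv.\tag{2}$$

A *denoiser* is any measurable function $f:\mathbb R^d\times[0,\infty)\to[0,1]^d$. It is *$\eta$-accurate* for $P$ if $\mathbb E\|f(Y_t,t)-m(Y_t,t)\|^2\le\eta$ for all $t$.

Fix a step size $h$ and a horizon $T=nh$. Started at $y$ with SNR $s$, the DDPM sampler (Ho et al., 2020) draws
$$\xi_{j+1}\sim\mathcal N\big(h\,f(y+\xi_1+\dots+\xi_j,\;s+jh),\;hI\big),\qquad 0\le j<n.$$
Its output $o(\xi)$ is the point of $\mathcal X$ nearest to $T^{-1}\sum_j\xi_j$. The path $\xi$ has a density $k(\xi\mid y)$ that we can evaluate with $n$ calls to $f$.

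The *ideal* sampler $k^*(\xi\mid y)$ draws $X'\sim P(\cdot\mid y,s)$ and then independent increments $\xi_j\sim\mathcal N(hX',hI)$. The following bound is standard (Chen et al., 2023; Reeves and Pfister, 2025), and Appendix A gives a proof.

**Lemma 2.1.** *If $f$ is $\eta$-accurate, then*
$$\mathbb E\,D_{\rm TV}\big[k(\cdot\mid Y_s)\,\|\,k^*(\cdot\mid Y_s)\big]\le\sqrt{T\eta/4+hd/16}.$$
*Under $k^*$, we have $o(\xi)=X'$ except with probability at most $2d\,e^{-T/(8q^2)}$.*

Other work on privacy for denoisers protects their training data (e.g., Do and Alabi, 2026). Here the network is public, and the sensitive object is the image being compressed.

### 2.3 Privacy from Untrusted Programs

Propose-test-release (Dwork and Lei, 2009; Redberg et al., 2023) releases an output only after privately checking that the input is far from all unstable inputs. The difficulty lies in computing that distance.

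Jha and Raskhodnikova (2013) initiated the study of privacy for black-box functions. For general functions of $d$ records, Linder et al. (2025) prove that an accurate private wrapper with failure probability $\delta$ needs $d^{\Omega(\ln(1/\delta)/\epsilon)}$ queries.

Our audit draws on two further ideas. Randomized smoothing certifies the behaviour of a black box around a point (Lécuyer et al., 2019; Cohen et al., 2019). Convex programs can provide low-sensitivity surrogates for a statistic (Raskhodnikova and Smith, 2016).

## 3. Audited Resampling

### 3.1 Resampling as a Privacy Mechanism

On input $x$, the *ideal resampler* $\mathcal R_s$ forms $y=sx+\sqrt s\,W$ and returns a draw from $P(\cdot\mid y,s)$. This noise-then-denoise operation is familiar from image editing (Meng et al., 2022). Its privacy is an instance of the privacy of posterior sampling (McSherry and Talwar, 2007; Dimitrakakis et al., 2014; Wang, Fienberg and Smola, 2015).

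**Proposition 3.1.** *$\mathcal R_s$ is pure $s$-DP. If $X\sim P$, then $\mathcal R_s(X)\sim P$ and $\mathbb E\|X-\mathcal R_s(X)\|^2=2\,\mathrm{mmse}(s)$.*

*Proof.* For $|a|\le1$, Equation (1) gives
$$\frac{P(x'\mid y+sae_i,s)}{P(x'\mid y,s)}=\frac{e^{sax'_i}}{\mathbb E[e^{saX_i}\mid Y_s=y]}\in[e^{-s},e^s],\tag{3}$$
because the numerator and denominator both lie between $1$ and $e^{sa}$. This proves privacy for each value of $W$, and hence after averaging. The other claims hold because $X$ and $\mathcal R_s(X)$ are independent posterior samples given $y$. ∎

### 3.2 The Audit

In this subsection, $k(\cdot\mid y)$ can be any measurable family of densities that we can sample and evaluate. The output map $o$ can be anything that does not depend on $y$.

Fix $\lambda>0$. We call a pair $(y,\xi)$ *flagged* if
$$k(\xi\mid y)>e^\lambda\,k(\xi\mid y+sae_i)\quad\text{for some }i\le d\text{ and }a\in\{\pm1/q,\dots,\pm1\}.$$
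Checking this takes $2qd+1$ density evaluations. Let $b(y)$ be the probability of a flag when $\xi\sim k(\cdot\mid y)$, and define
$$g(u)=\mathbb E\,b(su+\sqrt s\,W),\qquad u\in\mathbb R^d.$$

It is safe to run the sampler on $x$ when $g(x)$ is small. Testing $g(x)$ directly would lose our improvement, since one pixel can change $\ln g$ by order $\sqrt s$ or more. We therefore test a Moreau envelope of it.

**Definition 3.2 (Audited resampling).** Let $s\in(0,1]$ and $\delta\in(0,1/2]$, and define
$$\Psi(x)=\min_{u\in[0,1]^d}F_x(u),\qquad F_x(u)=\ln\big(g(u)+\delta^3\big)+s\|u-x\|^2.$$
On input $x$, the mechanism proceeds as follows.

1. Compute an estimate $\hat\Psi\in[3\ln\delta,\ln2]$ that is within $s/4$ of $\Psi(x)$, except with probability at most $s\delta^3/8$.
2. Pass with probability $\pi(\hat\Psi)$, where $\pi(\psi)=1/(1+e^\psi/\delta^2)$. Otherwise, return $\bot$.
3. On passing, draw a fresh $W$ and $\xi\sim k(\cdot\mid sx+\sqrt s\,W)$, and return $o(\xi)$.

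**Theorem 3.3.** *For every sampler $k$, audited resampling has the following properties.*

1. **Runtime:** *It can be implemented with $\mathrm{poly}(d,q,1/s,1/\delta)$ operations, samples and density evaluations.*
2. **DP guarantee:** *It is $(\lambda+2s,\delta)$-DP.*
3. **Completeness:** *On input $x$, it returns $\bot$ with probability at most $2\delta+2g(x)/\delta^2$.*

*Proof.* **Properties of the envelope.** The likelihood ratio of $\mathcal N(sv,sI)$ to $\mathcal N(su,sI)$ has second moment $e^{s\|u-v\|^2}$ under the latter. Since $0\le b\le1$, Cauchy–Schwarz gives
$$g(v)^2\le g(u)\,e^{s\|u-v\|^2}\qquad\text{for all }u,v\in\mathbb R^d.\tag{4}$$
Taking $v=x$ bounds $\Psi$ from below, and evaluating $F_x$ at $u=x$ bounds it from above:
$$g(x)^2\le e^{\Psi(x)}\le g(x)+\delta^3.\tag{5}$$
Also $\Psi(x)\in[3\ln\delta,\ln2]$. Changing one pixel of $x$ changes $\|u-x\|^2$ by at most $1$ for every $u\in[0,1]^d$. Hence
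$$|\Psi(x)-\Psi(x')|\le s\qquad\text{for neighbours }x,x'.\tag{6}$$

**Runtime.** A change of measure gives
$$g(u)+\delta^3=e^{-s\|u\|^2/2}\;\mathbb E\Big[\big(b(\sqrt s\,W)+\delta^3\big)\,e^{\sqrt s\langle u,W\rangle}\Big].$$
The logarithm of the expectation is convex in $u$ by Hölder's inequality. The function $s\|u-x\|^2-s\|u\|^2/2$ is also convex. Thus $F_x$ is convex, whatever the sampler does.

Next, $\nabla g(u)=\sqrt s\,\mathbb E[W\,b(su+\sqrt s\,W)]$ has norm at most $1$. Therefore $\|\nabla F_x\|\le G:=\delta^{-3}+2\sqrt d$ on the cube.

We can estimate $g(u)$ by averaging flag indicators, and $\nabla g(u)$ by averaging $\sqrt s\,W$ times those indicators. These variables are sub-Gaussian, and $g+\delta^3\ge\delta^3$. So we obtain $F_x(u)$ and $\nabla F_x(u)$ within error $\zeta$, with failure probability $\beta$, from $\mathrm{poly}(d,1/\delta,1/\zeta,\ln(1/\beta))$ fresh samples.

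Run $J$ steps of projected gradient descent with these estimates and step size $\sqrt{d/J}/(G+1)$. For $\zeta\le1$, the usual telescoping bound shows that the average iterate $\bar u$ satisfies
$$F_x(\bar u)-\Psi(x)\le(G+1)\sqrt{d/J}+\zeta\sqrt d.$$
Take $\zeta=s/(12\sqrt d)$, $J=\lceil144d(G+1)^2/s^2\rceil$ and $\beta=s\delta^3/(8J+8)$. Estimating $F_x(\bar u)$ and clipping it to $[3\ln\delta,\ln 2]$ implements Step 1.

**DP guarantee.** Let $p(x)$ be the overall probability of passing. Both $\ln\pi$ and $\ln(1-\pi)$ are $1$-Lipschitz. Thus $\pi(\hat\Psi)/\pi(\Psi(x))$ lies in $[e^{-s/4},e^{s/4}]$ when Step 1 succeeds, and it never exceeds $2/\delta^3$. It follows that
$$e^{-s/2}\le(1-s/8)\,e^{-s/4}\le\frac{p(x)}{\pi(\Psi(x))}\le e^{s/4}+\frac s4\le e^{s/2}.\tag{7}$$
The same bounds hold for $(1-p(x))/(1-\pi(\Psi(x)))$. By (6), the decision to pass is therefore pure $2s$-DP. Furthermore, (5) and (7) give
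$$p(x)\,g(x)\le\frac{e^{1/2}\,g(x)}{1+g(x)^2/\delta^2}\le\frac{e^{1/2}\delta}2\le\delta.\tag{8}$$

Let $\nu_x$ be the output law of Step 3, and let $x'=x+ae_i$ be a neighbour of $x$. Use the same $W$ for both inputs. On unflagged paths, the density under $x$ is at most $e^\lambda$ times the density under $x'$. Hence $\nu_x(S)\le e^\lambda\nu_{x'}(S)+g(x)$ for every event $S$.

Combining this with (8) and the privacy of the decision yields
$$p(x)\nu_x(S)+(1-p(x))\mathbf 1[\bot\in S]\le e^{\lambda+2s}\Big(p(x')\nu_{x'}(S)+(1-p(x'))\mathbf 1[\bot\in S]\Big)+\delta,$$
as required.

**Completeness.** By (5) and the analogue of (7) for $1-p$,
$$1-p(x)\le e^{s/2}\,e^{\Psi(x)}/\delta^2\le2\big(g(x)+\delta^3\big)/\delta^2.\qquad∎$$

The theorem makes no reference to the source. One can measure on public images which $\lambda$ a network typically satisfies, and then enforce that level on all inputs for an additional cost of $2s$.

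### 3.3 Accurate Denoisers Pass the Audit

We now apply the audit to the DDPM sampler with $\lambda=2s$.

**Theorem 3.4.** *Let $s\in(0,1]$ and $\delta\in(0,1/2]$. Set $T=8q^2\ln(2d/\delta)$ and $\tau=(s\delta^3/(36qd))^2$, and take a step size $h=T/n\le8\tau^2/d$. Then audited resampling runs in time $\mathrm{poly}(d,q,1/s,1/\delta,1/h)$, and the following hold.*

1. **DP guarantee:** *It is $(4s,\delta)$-DP for every denoiser $f$.*
2. **Approximation quality:** *Suppose $f$ is $(2\tau^2/T)$-accurate for $P$, and let $\tilde X$ be the output on $X\sim P$. Then $(X,\tilde X)$ is within $5\delta$ of $(X,\mathcal R_s(X))$ in total variation.*

*Proof.* The runtime and the DP guarantee follow from Theorem 3.3. For the last claim, let $\Delta(y)=D_{\rm TV}[k(\cdot\mid y)\,\|\,k^*(\cdot\mid y)]$. Lemma 2.1 gives $\mathbb E\Delta(Y_s)\le\tau$.

Fix a shift $v=sae_i$, and let $A=\{\xi:k(\xi\mid y)>e^{2s}k(\xi\mid y+v)\}$. The ideal path depends on $y$ only through $X'$, so (3) gives $k^*(A\mid y)\le e^sk^*(A\mid y+v)$. Therefore
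$$k(A\mid y)\le e^sk(A\mid y+v)+\Delta(y)+e^s\Delta(y+v)\le e^{-s}k(A\mid y)+\Delta(y)+e^s\Delta(y+v).$$

Inequality (4) holds with $\Delta$ in place of $b$. Together with Jensen's inequality, it gives $\mathbb E\Delta(Y_s+v)\le e^{s/2}\sqrt\tau$. Summing over the $2qd$ shifts, we obtain
$$\mathbb E\,g(X)\le2qd\,\frac{\tau+e^{3s/2}\sqrt\tau}{1-e^{-s}}\le\frac{18qd\sqrt\tau}{s}=\frac{\delta^3}2.$$
So the audit returns $\bot$ with probability at most $3\delta$. Replacing $k$ by $k^*$ costs at most $\tau\le\delta$, and replacing $o(\xi)$ by $X'$ costs at most $\delta$. ∎

## 4. Privatized Data Compression with Audited Diffusion

### 4.1 A Converse for Every Source

Resampling has distortion $2\,\mathrm{mmse}(s)$. To compare it with arbitrary mechanisms, we need a lower bound in terms of the same function.

**Theorem 4.1.** *Let $M$ be a mechanism with outputs in $\mathbb R^d$ and output laws $M_x$. Suppose that $D_{\rm KL}[M_x\|M_{x'}]\le\kappa\|x-x'\|^2$ on the support of $P$, where $\kappa>0$. Then, for every $t>8\kappa$,*
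$$\mathbb E\|X-M(X)\|^2\ge\big(1-\sqrt{8\kappa/t}\big)^2\,\mathrm{mmse}(t).$$

*Proof.* Let $\hat X=M(X)$ and $Y=tX+\sqrt t\,W$, with $W$ independent of $(X,\hat X)$. Draw a fresh posterior sample $X'\sim P(\cdot\mid Y,t)$. Write $m=m(Y,t)$ and
$$\mu=\mathrm{mmse}(t),\qquad D=\mathbb E\|X-\hat X\|^2,\qquad A=\mathbb E\langle X-m,\hat X-m\rangle.$$
We may assume that $\mu>0$ and $D<\infty$. Expanding squares and applying Cauchy–Schwarz gives
$$D=\mu-2A+\mathbb E\|\hat X-m\|^2\ge(\mu-A)^2/\mu,\qquad \mathbb E\|\hat X-X'\|^2=D+2A.\tag{9}$$

The pairs $(X',Y)$ and $(X,Y)$ have the same law. Hence
$$W'=(Y-tX')/\sqrt t=W+\sqrt t\,(X-X')$$
is a standard Gaussian vector independent of $X'$. We have $\mathbb E\langle W',X'\rangle=\mathbb E\langle W,\hat X\rangle=0$ and $\mathbb E[X'\mid X,\hat X,Y]=m$. Consequently,
$$\mathbb E\langle W',\hat X-X'\rangle=\sqrt t\;\mathbb E\langle X-m,\hat X\rangle=\sqrt t\,A.\tag{10}$$

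On the other hand, $\hat X$ carries little information about $W'$. By data processing,
$$I(W';\hat X,X')=I(W';\hat X\mid X')\le I(X;\hat X\mid X')\le\mathbb E\,D_{\rm KL}[M_X\|M_{X'}]\le2\kappa\mu.$$
A law with mean $v$ has relative entropy at least $\|v\|^2/2$ from $\mathcal N(0,I)$. So $V=\mathbb E[W'\mid\hat X,X']$ satisfies $\mathbb E\|V\|^2\le4\kappa\mu$. We may replace $W'$ by $V$ in (10), and Cauchy–Schwarz then gives $tA^2\le4\kappa\mu(D+2A)$.

With $a=A/\mu$ and $\theta=8\kappa/t<1$, this inequality and (9) read
$$D/\mu\ge\max\big\{(1-a)^2,\;2a(a-\theta)/\theta\big\}.$$
If $a\le\sqrt\theta$, the first term is at least $(1-\sqrt\theta)^2$. Otherwise, the second is at least $2(1-\sqrt\theta)\ge(1-\sqrt\theta)^2$. ∎

Call a mechanism *pixelwise with budget $\epsilon$* if it is a post-processing of several rounds of the following form. In round $j$, each pixel passes independently through an $\epsilon_j$-DP channel that may depend on earlier outputs, and $\sum_j\epsilon_j\le\epsilon$. The Laplace chain that DP-DiPP simulates is of this form.

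**Corollary 4.2.** *On every binary source, a pure $\epsilon$-DP mechanism has distortion at least $\frac14\mathrm{mmse}(32\epsilon)$. A pixelwise mechanism with budget $\epsilon$ has distortion at least $\frac14\mathrm{mmse}(16\epsilon^2)$.*

*Proof.* Here $\|x-x'\|^2$ is the Hamming distance, so group privacy gives $\kappa=\epsilon$ in the first case. The relative entropy between two output laws of an $\epsilon_j$-DP channel is at most $\epsilon_j^2/2$ (Bun and Steinke, 2016). The chain rule therefore gives $\kappa=\epsilon^2/2$ in the second case. Now take $t=32\kappa$. ∎

The gap can be very large. Suppose that an image consists of independent fair bits, each repeated $r\approx\epsilon^{-3/2}$ times, and let $\epsilon\to0$. Every pixelwise mechanism has distortion $\Omega(d)$, whereas $\mathcal R_\epsilon$ has distortion at most $2d\,e^{-\epsilon r/8}$.

### 4.2 Compressing the Resampled Image

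By Theorem 3.4, the resampled image is private and has nearly the law $P$. We may therefore pass it to any codec designed for $P$. To obtain a guarantee that uses only the denoiser, we choose DiffC. Appendix B gives the following polynomial-time implementation.

**Lemma 4.3.** *Let $u=n'h$ with $n'\le n$. Suppose that $hd\le1$ and $n^3e^{-1/(8hd)}\le\gamma\le1/2$. There is a stochastic code, running in time $\mathrm{poly}(d,n,1/\gamma)$, whose output on each $x\in\mathcal X$ is within $2\gamma$ of $\mathcal N(ux,uI)$ in total variation. Its expected length is at most $2K(x)+O(\ln(n/\gamma))$, where*
$$K(x)=\frac h2\sum_{j<n'}\mathbb E\|x-f(jhx+B_{jh},\,jh)\|^2.$$

We can now state our main result.

**Theorem 4.4.** *Let $\epsilon\in(0,1/32]$, $\delta\in(0,1/2]$, $R>0$ and $D\in(0,d]$. There is a stochastic code on $\{0,1\}^d$ that uses a denoiser $f$ as a black box and runs in time $\mathrm{poly}(d,1/\epsilon,1/\delta)$, with the following property.*

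1. **DP guarantee:** *The code is $(128\epsilon,\delta)$-DP for every $f$.*

*Moreover, there is an $\eta=1/\mathrm{poly}(d,1/\epsilon,1/\delta)$ such that the following holds. Suppose that $f$ is $\eta$-accurate for a source $P$, and that some pure $\epsilon$-DP stochastic code has rate at most $R$ and distortion at most $D$ on $P$. Then our code satisfies:*

2. **Codelength:** *Its rate is at most $4R+O(\ln(d/\epsilon\delta))$.*
3. **Reconstruction quality:** *Its distortion is at most $12D+\delta$, and its output law is within $\delta$ of $P$ in total variation.*

*Proof.* Let $\gamma=(\delta/Cd)^2$ for a large absolute constant $C$. Apply Theorem 3.4 with $s=32\epsilon$ and with $\gamma$ in place of $\delta$, and set $\eta=2\tau^2/T$. Choose an inverse-polynomial $h$ small enough for both that theorem and Lemma 4.3. Let
$$u=\min\big\{T,\;h\lceil2R/(Dh)\rceil\big\}.$$
The encoder computes $\tilde X$ by audited resampling, replacing $\bot$ by the zero image. It then encodes $\tilde X$ at SNR $u$ using Lemma 4.3. The decoder runs the DDPM sampler from SNR $u$ and outputs the result $\hat X$.

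**DP guarantee.** The audit and the resampling use only the encoder's private randomness. The decoder's view is thus a post-processing of $\tilde X$, which is $(4s,\gamma)$-DP.

**Codelength.** Let $X^\circ$ be the reconstruction of the competing code. Its information about $X$ is at most the conditional entropy of its message given its common randomness, so $I(X;X^\circ)\le R$. Comparing $\mathcal N(uX,uI)$ with $\mathcal N(uX^\circ,uI)$ gives $I(X;Y_u\mid X^\circ)\le uD/2$. Hence
$$I(X;Y_u)\le R+uD/2\le2R+hd/2.\tag{11}$$
By (2) and the monotonicity of $\mathrm{mmse}$,
$$\mathbb EK(X)\le I(X;Y_u)+hd/8+T\eta/2\le2R+O(1).$$
The law of $\tilde X$ is within $5\gamma$ of $P$, and $0\le K\le Td/2$. So $\mathbb EK(\tilde X)\le2R+O(1)$ as well, and Lemma 4.3 gives the claim.

**Reconstruction quality.** By Theorem 3.4 and Lemmas 2.1 and 4.3, the pair $(X,\hat X)$ is within $O(\gamma)$ of $(X,\mathcal R_u(\mathcal R_s(X)))$. The latter output has law $P$. By the triangle inequality for Hamming distance, our distortion is at most
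$$2\,\mathrm{mmse}(32\epsilon)+2\,\mathrm{mmse}(u)+O(\gamma d).$$
The first term is at most $8D$ by Corollary 4.2. If $u\ge2R/D$, then (2) and (11) give
$$\mathrm{mmse}(u)\le2I(X;Y_u)/u\le2R/u+D\le2D.$$
Otherwise $u=T$, and rounding $Y_T/T$ shows that $\mathrm{mmse}(T)\le de^{-T/8}\le\gamma$. In both cases, the total is at most $12D+\delta$. ∎

## 5. A Lower Bound for Black-Box Methods

Theorem 4.4 compares an approximately private code with purely private ones. One might hope that allowing $\delta>0$ permits a much higher SNR still. We show that it does not, as long as the network is untrusted.

A *wrapper* is a randomized algorithm that takes $x\in\{0,1\}^d$ and makes at most $N$ calls to a denoiser, at any points and SNRs. An encoder followed by its decoder is a wrapper. Put $\alpha=e^{-sd/100}$, and call a pair $(P,f)$ *easy at SNR $s$* if
$$\mathrm{mmse}(s)\le d\alpha\qquad\text{and}\qquad\|f(y,t)-m(y,t)\|_\infty\le4d\alpha\ \text{ for all }y,t.$$
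Once $sd\ge C\ln(d/\delta)$ for a large constant $C$, Theorem 3.4 gives a polynomial-time $(4s,\delta)$-DP wrapper that returns $X$ with probability at least $1-\delta$ on every easy pair.

**Theorem 5.1.** *Let $s,\epsilon\in(0,1]$, $\delta\in(0,1/2]$, $N\ge1$ and $d\ge200\ln(2N/\delta)/s$. Suppose a wrapper is $(\epsilon,\delta)$-DP for every denoiser, and returns $X\sim P$ with probability at least $1-\delta$ on every pair that is easy at SNR $s$. Then*
$$N\ge\delta\left(\frac{\epsilon}{19\delta}\right)^{s/(300\epsilon)}.$$

In particular, if $\delta=d^{-\Theta(1)}$ and $\delta\le(\epsilon/19)^2$, then polynomially many calls force $\epsilon=\Omega(s)$.

*Proof.* **Easy pairs that hide their codewords.** Let $U$ be the uniform law on $\{0,1\}^d$. Draw $L=\lceil\alpha^{-4}\rceil$ independent codewords $c_1,\dots,c_L\sim U$, and let $P$ be their empirical law. By a union bound, maximum likelihood decoding at SNR $s$ has expected error probability at most
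$$(L-1)\Big(\frac{1+e^{-s/8}}2\Big)^d\le\alpha^{-4}e^{-sd/18}\le\alpha^{3/2}.$$
Hence $\mathrm{mmse}(s)\le d\alpha$, except with probability at most $\sqrt\alpha$.

For a query $z=(y,t)$, let $w(x)=\exp(\langle y,x\rangle-t\|x\|^2/2)$. Let $\theta$ be the largest number with $U(w\ge\theta)\ge\alpha$. The set $A_z=\{w>\theta\}$ then has $U(A_z)<\alpha$. Define $f(z)$ as the mean of the probability measure proportional to
$$(w-\theta)_+\,P+\min(w,\theta)\,U.\tag{12}$$
This denoiser is symmetric in the codewords, and $f(z)$ depends only on those that lie in $A_z$. Replacing $U$ by $P$ in (12) gives the true posterior.

Each superlevel set of $w$ is a halfspace of the cube, and there are at most $2^{(d+1)^2}$ such sets (Cover, 1965). Consider these sets and their intersections with the faces $\{x_i=1\}$. By Hoeffding's inequality, $P$ and $U$ differ by at most $2d\alpha^2$ on all of them, except with probability at most
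$$2(d+1)\,2^{(d+1)^2}e^{-8d^2}\le e^{-d}.$$

Now write $\min(w,\theta)=\int_0^\theta\mathbf 1[w>v]\,dv$. Replacing $U$ by $P$ in (12) changes its mass and each of its first moments by at most $2d\alpha^2\theta$. Its mass is at least $\alpha\theta$, so $\|f-m\|_\infty\le4d\alpha$.

The pair $(P,f)$ is therefore easy except with probability at most $\sqrt\alpha+e^{-d}\le\delta$. By symmetry, the wrapper on input $c_1$ fails to return $c_1$ with overall probability at most $2\delta$.

**Merging two denoisers.** Put $c=c_1$, and obtain $c'$ by flipping each bit of $c$ independently with probability
$$\rho=\frac{100\ln(N/\delta)}{sd}\le\frac12.$$
Condition on $c_2,\dots,c_L$, and write $f_x$ for the denoiser whose first codeword is $x$. Consider the expected counting measure of the queries made on input $x$ with denoiser $f_x$. It has mass at most $N$. Let $\mu_x(z)$ be its density with respect to the sum of these $2^d$ measures. All integrals over $z$ below are against that sum.

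Define $\bar f(z)=f_c(z)$ if $\mu_c(z)\ge\mu_{c'}(z)$, and $\bar f(z)=f_{c'}(z)$ otherwise. The runs on $(c,f_c)$ and $(c,\bar f)$ agree until a query receives different answers, and likewise for $c'$. The probabilities of these two events sum to at most
$$H=\int\min\{\mu_c(z),\mu_{c'}(z)\}\,\big(\mathbf 1[c\in A_z]+\mathbf 1[c'\in A_z]\big)\,dz.$$

The small-set expansion theorem (O'Donnell, 2014, Section 9.5) states that $\mathbb P[c\in E,\,c'\in E]\le U(E)^{1/(1-\rho)}$ for every $E\subseteq\{0,1\}^d$. Thus
$$\mathbb P[c\in E\cap A_z,\ c'\in E]\le\min\big\{\alpha,\;U(E)^{1/(1-\rho)}\big\}\le\alpha^\rho\,U(E).$$
Apply this to $E=\{x:\mu_x(z)>v\}$, and integrate over $v>0$ and $z$. Since $(c,c')$ is exchangeable, we get $\mathbb EH\le2\alpha^\rho N=2\delta$.

**Applying privacy.** Let $\beta$ and $\beta'$ be the failure probabilities on $c$ and $c'$ under the single denoiser $\bar f$. Averaging over $c'$ and all codewords, we have shown that $\mathbb E[\beta+\beta']\le6\delta$. Also $\mathbb P[c=c']\le e^{-\rho d}<1/3$. By Markov's inequality, some realization therefore has
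$$\beta+\beta'\le18\delta\qquad\text{and}\qquad1\le\|c-c'\|^2\le3\rho d.$$
The wrapper is private under $\bar f$. Group privacy for the event that it returns $c$ gives $1-\beta\le e^{3\rho d\epsilon}(\beta'+\delta/\epsilon)$. Hence $1\le e^{3\rho d\epsilon}\cdot19\delta/\epsilon$, and substituting the value of $\rho$ completes the proof. ∎

## 6. Discussion and Future Directions

We showed that using an untrusted diffusion model at SNR $s\le1$ costs privacy $\Theta(s)$ in polynomial time. For binary sources, resampling followed by non-private compression matches the best pure DP code up to constants. Thus privatizing before compressing loses little, provided that the mechanism preserves the source distribution.

Our results have three limitations.

- **Efficiency.** The polynomials are large, and Theorem 3.4 needs inverse-polynomial accuracy. We have not measured which levels $\lambda$ existing networks satisfy.
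- **Alphabets.** Section 3 covers any pixel depth, but the optimality statement of Theorem 4.4 is for binary data.
- **Pure privacy.** We obtain pure $O(s)$-DP only with exact posterior sampling. For untrusted networks, Appendix C adds a pure guarantee of order $\sqrt{s\ln(d/\delta)}$. Whether pure $O(s)$-DP is attainable for them in polynomial time remains open.

## Impact Statement

This work is theoretical. Per-pixel privacy protects small regions of an image, and it should not be read as hiding global attributes such as identity.

## References

Barak, B., Braverman, M., Chen, X., and Rao, A. How to compress interactive communication. *STOC*, 2010.

Boedihardjo, M., Strohmer, T., and Vershynin, R. Metric geometry of the privacy-utility tradeoff. arXiv:2405.00329, 2024.

Bun, M. and Steinke, T. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.

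Chen, S., Chewi, S., Li, J., Li, Y., Salim, A., and Zhang, A. R. Sampling is as easy as learning the score. *ICLR*, 2023.

Cohen, J., Rosenfeld, E., and Kolter, J. Z. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.

Cover, T. M. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electronic Computers*, 1965.

Dimitrakakis, C., Nelson, B., Mitrokotsa, A., and Rubinstein, B. Robust and private Bayesian inference. *ALT*, 2014.

Do, T. and Alabi, D. Diffusion sensitivity geometry and strong duality for optimal privacy-utility tradeoffs. arXiv:2610.28991, 2026.

Dwork, C. and Lei, J. Differential privacy and robust statistics. *STOC*, 2009.

Flamich, G., Güner, Ö. S., Liu, Y., and Gündüz, D. Scalable differentially private data compression via diffusion and stochastic codes. arXiv:2607.03392, 2026.

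Guo, D., Shamai, S., and Verdú, S. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.

Ho, J., Jain, A., and Abbeel, P. Denoising diffusion probabilistic models. *NeurIPS*, 2020.

Jha, M. and Raskhodnikova, S. Testing and reconstruction of Lipschitz functions with applications to data privacy. *SIAM J. Comput.*, 2013.

Lécuyer, M., Atlidakis, V., Geambasu, R., Hsu, D., and Jana, S. Certified robustness to adversarial examples with differential privacy. *IEEE S&P*, 2019.

Linder, E., Raskhodnikova, S., Smith, A., and Steinke, T. Privately evaluating untrusted black-box functions. arXiv:2503.19268, 2025.

Liu, Y., Chen, W.-N., Özgür, A., and Li, C. T. Universal exact compression of differentially private mechanisms. *NeurIPS*, 2024.

McSherry, F. and Talwar, K. Mechanism design via differential privacy. *FOCS*, 2007.

Meng, C., He, Y., Song, Y., Song, J., Wu, J., Zhu, J.-Y., and Ermon, S. SDEdit: Guided image synthesis and editing with stochastic differential equations. *ICLR*, 2022.

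Mir, D. J. Information-theoretic foundations of differential privacy. *Foundations and Practice of Security*, 2012.

O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

Raskhodnikova, S. and Smith, A. Lipschitz extensions for node-private graph statistics and the generalized exponential mechanism. *FOCS*, 2016.

Redberg, R., Zhu, Y., and Wang, Y.-X. Generalized PTR: User-friendly recipes for data-adaptive algorithms with differential privacy. *AISTATS*, 2023.

Reeves, G. and Pfister, H. D. Information-theoretic proofs for diffusion sampling. Preprint, 2025.

Theis, L., Salimans, T., Hoffman, M. D., and Mentzer, F. Lossy compression with Gaussian diffusion. arXiv:2206.08889, 2022.

Wang, W., Ying, L., and Zhang, J. On the relation between identifiability, differential privacy, and mutual-information privacy. *IEEE Trans. Inf. Theory*, 2016.

Wang, Y.-X., Fienberg, S., and Smola, A. Privacy for free: Posterior sampling and stochastic gradient Monte Carlo. *ICML*, 2015.

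## A. Proof of Lemma 2.1

Let $t_j=s+jh$. Under the ideal sampler started at $Y_s$, the sums $Y_s+\xi_1+\dots+\xi_j$ form the Gaussian observation process of $X'$ at the times $t_j$. The expected relative entropy between the ideal and DDPM transitions at step $j$ equals
$$\frac h2\,\mathbb E\|X'-f(Y_{t_j},t_j)\|^2-I(X';\xi_{j+1}\mid Y_{t_j}).$$
The first term is at most $\frac h2(\mathrm{mmse}(t_j)+\eta)$. By (2), the second is at least $\frac h2\mathrm{mmse}(t_{j+1})$. The sum over $j$ telescopes to at most $T\eta/2+hd/8$, and the inequalities of Pinsker and Jensen give the first claim.

Under $k^*$, we have $T^{-1}\sum_j\xi_j\sim\mathcal N(X',I/T)$. Rounding fails only if some coordinate deviates by at least $1/(2q)$, so a Gaussian tail bound gives the second claim. ∎

## B. Proof of Lemma 4.3

We cut the path into blocks carrying logarithmically many nats, and encode each block by rejection sampling. Such chunking is standard in DiffC and in protocol compression (Barak et al., 2010).

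The target law has $n'$ independent increments $\mathcal N(hx,hI)$. The proposal is the DDPM chain started at $y=0$ with SNR $0$. Their relative entropy is $K(x)$. Under the target, the log density ratio of one step is conditionally $\mathcal N(v/2,v)$ for some $v\le hd$. Thus the probability that some remaining step has log ratio above $1$ is always at most $ne^{-1/(8hd)}\le\gamma/n^2$.

Let $\ell=C\ln(n/\gamma)$ for a large constant $C$. To encode the next block, use the common randomness to generate $\lceil e^{\ell+2}\ln(n^2/\gamma)\rceil$ independent continuations of the proposal. Cut each one when its accumulated log ratio $\Lambda$ first reaches $\ell$, or when the path ends. Accept it with probability $\min\{1,e^{\Lambda-\ell-1}\}$.

The encoder sends the index and length of the first accepted candidate, or of the last candidate if none is accepted. This costs at most $2(\ell-1)$ nats and lets the decoder regenerate the block. There are at most $n$ blocks, so the runtime is polynomial.

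We have $\Lambda\le\ell+1$ unless some step has log ratio above $1$. So each candidate is accepted with probability at least $e^{-\ell-2}$, and an accepted block is within $\gamma/n^2$ of its target law. All candidates are rejected with probability at most $\gamma/n^2$. The whole path is therefore within $2\gamma/n$ of the target, and the decoder outputs the sum of its increments.

It remains to bound the number $J$ of blocks. Under the target law, every block except the last has $\Lambda\ge\ell$. The negative part of each block's $\Lambda$ has conditional mean at most $\sup_{0<r\le1}r\ln(1/r)<1$. Hence
$$K(x)\ge\ell(\mathbb EJ-1)-\mathbb EJ,\qquad\text{that is,}\qquad\mathbb EJ\le\frac{K(x)+\ell}{\ell-1}.$$
Since $J\le n$, passing to the actual law increases $\mathbb EJ$ by at most $2\gamma\le1$. The expected length is thus at most $2K(x)+4\ell$. ∎

## C. A Simultaneous Pure Guarantee

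Let $r=\sqrt{2\ln(d/\delta)}$. In Step 3 of Definition 3.2 only, draw each coordinate of $W$ from the density proportional to $e^{-w^2/2}$ for $|w|\le r$ and to $e^{r^2/2-r|w|}$ for $|w|>r$.

The logarithm of this density is $r$-Lipschitz, so Step 3 becomes pure $r\sqrt s$-DP for every sampler. The decision to pass is pure $2s$-DP. The modified mechanism is therefore pure $(2s+r\sqrt s)$-DP.

The unnormalized density dominates $e^{-w^2/2}$ and has extra mass at most $2e^{-r^2/2}/r$. So the modified noise is within $de^{-r^2/2}=\delta$ of a standard Gaussian in total variation. Consequently, Theorem 3.4 continues to hold with privacy $(4s,(2+e^{4s})\delta)$ and approximation error $6\delta$.
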